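\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{From Planning to Policy Covers:\\ The Computational Limits of $L_1$-Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A policy cover is a mixture of policies whose data can be used to evaluate every other policy. The $L_1$-Coverage objective measures its quality, but the known efficient algorithms optimize only relaxations of this objective. We show that the resulting loss is unavoidable, even in a known Markov decision process (MDP). Our results cover every finite order $\rho$ of the objective, with $\rho=1$ giving $L_1$-Coverage. A gradient method on a concave power utility approximates the best cover within $O(n^{1/(1+\rho)})$, where $n$ is the number of state--action pairs to be covered. For each $\rho>0$, this ratio is optimal up to a constant among algorithms that make polynomially many planning calls. In an explicitly given MDP, the optimum of the utility determines an exact threshold: it can be approached in polynomial time, and going strictly below it is NP-hard. For $L_1$-Coverage the threshold is the coverability coefficient $C_\infty$, even when $C_\infty$ is large and a nearly perfect cover exists. Under the exponential time hypothesis, the loss in explicit MDPs is polynomial in the number of states.
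\end{abstract}

\section{Introduction}
Exploration in reinforcement learning is often organized around a \emph{policy cover}, a mixture of policies that visits whatever any policy can visit. Amortila, Foster and Krishnamurthy~\cite{afk} score a cover by its \emph{$L_1$-Coverage}, the largest expected density ratio between a policy and the cover, and show that a small score suffices for downstream policy optimization. Without smoothing, the same objective is the experimental design that PEDEL~\cite{pedel} solves by enumerating policies. Replacing the mean of the ratio by a power mean gives a family that runs from the information radius used in skill discovery~\cite{eysenbach} to the worst-case ratio used in active coverage~\cite{covgame}.

It has remained open whether this objective can be optimized efficiently, even in a known MDP. The planning algorithms of~\cite{afk} use relaxations. They reach a value of order $C_\infty\log(1/\eps)$, or a similar bound with a pushforward coefficient, where $C_\infty$ is the coverability of Xie et al.~\cite{xie} and $\eps$ is a smoothing parameter. These values can be far above the optimum. Al-Marjani, Tirinzoni and Kaufmann~\cite{towards} observe that evaluating the PEDEL design appears to require enumeration, and their efficient algorithm~\cite{covgame} uses the worst-case ratio instead. Maximizing a convex function over a convex set is known to be hard in general~\cite{brieden,bellare}. That does not settle the question, since one might find a good cover without being able to evaluate it.

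We answer the question using an idea of Gu, Mitra and Javidi~\cite{gmj}. For prescribed weights $\mu$, they study concave utilities $U_\rho$ of the occupancy measure $d$ whose gradient is $(\mu/d)^\rho$, and they pass this gradient to a planner as a reward, in the manner of~\cite{hazan}. We take $\mu$ to be the vector of maximal visitation probabilities. The gradient then dominates the density ratios of all policies at once. The resulting cover turns out to have the best guarantee that efficient computation allows, in the two senses below.

This paper makes four contributions:
\begin{itemize}
\item We give an algorithm with polynomially many planning calls and approximation ratio $O(\min\{n^{1/(1+\rho)},1/\eps\})$ at order $\rho$. For $L_1$-Coverage it also reaches $C_\infty$ to any relative accuracy, even at $\eps=0$ (Theorem~\ref{thm:alg}).
\item We prove a matching lower bound for all randomized algorithms with polynomially many planning calls. There is no logarithmic gap (Theorem~\ref{thm:oracle}).
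\item We show that in explicit MDPs it is NP-hard to improve on the value certified by $U_\rho$ by any amount. In particular, no constant ratio is achievable (Theorem~\ref{thm:np}).
\item Under the exponential time hypothesis (ETH), we show that the best ratio in explicit MDPs is $n^{\Theta(1/(1+\rho))}$ (Theorem~\ref{thm:eth}).
\end{itemize}

\section{Preliminaries}

\subsection{Episodic Model and Occupancy Measures}
We consider a finite MDP with $S$ states and horizon $H$. Transitions and available actions may depend on the state and the step. We wish to cover one step, which we take to be the last. For a policy $\pi$, let $d^\pi$ be the law of the state--action pair at that step. Given a policy class $\Pi$, let $\cD$ be the convex hull of $\{d^\pi:\pi\in\Pi\}$, which we assume compact. A \emph{cover} is a mixture of policies, identified with its occupancy $q\in\cD$. Define
\[
\mu_x:=\max_{d\in\cD}d_x,\qquad \cX:=\{x:\mu_x>0\},\qquad n:=|\cX|.
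\]
The coverability coefficient of the step is $C_\infty=\sum_x\mu_x$~\cite{xie}.

\subsection{Exploration Objective}
For $\rho\in(0,\infty)$ and $\eps\in[0,1]$, let
\begin{equation}\label{eq:psi}
\Psi_{\rho,\eps}(q):=\sup_{d\in\cD}\Bigl(\sum_{x:\,d_x>0} d_x\Bigl(\frac{d_x}{q_x+\eps d_x}\Bigr)^{\rho}\Bigr)^{1/\rho}.
\end{equation}
For $\rho=0$ the power mean is replaced by the geometric mean. We write $\Cov_{\rho,\eps}:=\inf_{q\in\cD}\Psi_{\rho,\eps}(q)$. The \emph{approximation ratio} of $q$ is $\Psi_{\rho,\eps}(q)/\Cov_{\rho,\eps}$.

The sum in~\eqref{eq:psi} is convex in $d$, so the supremum may be restricted to any set whose convex hull is $\cD$. Thus $\Psi_{1,\eps}$ is the $L_1$-Coverage of~\cite{afk}, and $\log\Psi_{0,0}(q)=\sup_\pi\KL(d^\pi\|q)$.

\begin{lemma}\label{lem:basic}
$\Psi_{\rho,\eps}(q)$ is nondecreasing in $\rho$, nonincreasing in $\eps$, and at most $1/\eps$. For every $d\in\cD$,
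\begin{equation}\label{eq:support}
\Psi_{\rho,\eps}(q)\ge\frac{1}{q(\supp d)+\eps}\ge\frac12 .
\end{equation}
\end{lemma}
\begin{proof}
Power means increase with their order. Each ratio in~\eqref{eq:psi} decreases in $\eps$ and is at most $1/\eps$. By Jensen's inequality,
\[
\sum_{x\in\supp d}d_x\log\frac{d_x}{q_x+\eps d_x}\ge-\log\bigl(q(\supp d)+\eps\bigr).
\]
This proves~\eqref{eq:support} for $\rho=0$, and hence for all $\rho$.
\end{proof}

\subsection{Models of Computation}
In the \emph{oracle model}, the MDP is known and $\Pi$ is accessed through planning calls. A call takes a reward $w\in\mathbb{R}^{\cX}$ and returns a policy in $\Pi$ that maximizes $\langle w,d^\pi\rangle$. The planning algorithms of~\cite{hazan,afk,gmj} are built from calls of this kind.

In the \emph{explicit model}, the input is the full rational transition table and $\Pi$ contains all Markov policies. The output is a finite mixture with rational probabilities. Here a planning call is a dynamic program, and the algorithm may also inspect the MDP in any other way.

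\section{A Concave Surrogate for Policy Covers}
Fix $\rho\ge0$ and put $p:=\max\{\rho,1\}$. With the weights $\mu$ above, the utility of~\cite{gmj} is, for $z>0$,
\[
U_p(z):=\begin{cases}\sum_x\mu_x\log z_x,&p=1,\\[2pt]
\frac{1}{1-p}\sum_x\mu_x^pz_x^{1-p},&p>1.\end{cases}
\]
Its gradient has entries $(\mu_x/z_x)^p$. We define
\begin{align*}
G(z)&:=\langle z,\nabla U_p(z)\rangle=\sum_x\mu_x^pz_x^{1-p},\\
\Gamma_\rho&:=\inf_{q\in\cD,\ q>0}G(q)^{1/p}.
\end{align*}
For $\rho\le1$ we have $\Gamma_\rho=C_\infty$. For $\rho>1$ we have $\Gamma_\rho^\rho=(1-\rho)\max_{\cD}U_\rho$, and $\Gamma_\rho\ge C_\infty$ by Jensen's inequality.

The map $t\mapsto t/(q_x+\eps t)$ is nondecreasing and $d_x\le\mu_x$. Therefore
\begin{equation}\label{eq:linear}
\Psi_{\rho,\eps}(q)^p\le\Psi_{p,\eps}(q)^p\le\max_{d\in\cD}\langle d,\nabla U_p(q+\eps\mu)\rangle .
\end{equation}
The right side costs one planning call. The next lemma bounds the loss from using this surrogate.

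\begin{lemma}\label{lem:compare}
Let $q'\in\cD$ have $C:=\Psi_{\rho,\eps}(q')<\infty$, and let $z'=q'+\eps\mu$. Then
\[
\min\{1/\eps,\ G(z')^{1/p}\}\le4\,n^{1/(1+\rho)}\,C .
\]
\end{lemma}
\begin{proof}
Since $C$ is finite, $z'>0$. In~\eqref{eq:psi}, choose $d$ with $d_x=\mu_x$ and keep only the term $x$. This gives $z'_x(\mu_x/z'_x)^{1+\rho}\le C^\rho$, which also holds for $\rho=0$ because $\mu_x\le1$.

Put $R=(nC^\rho)^{1/(1+\rho)}$ and $Z=\sum_xz'_x=1+\eps C_\infty$. For $1\le a\le1+\rho$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\Bigl(\sum_xz'_x(\mu_x/z'_x)^a\Bigr)^{1/a}\le Z^{\frac1a-\frac1{1+\rho}}R .
\end{equation}
With $a=1$ we obtain $Z\le1+\eps RZ^{\rho/(1+\rho)}$. Since $Z\ge1$, it follows that $Z^{1/(1+\rho)}\le1+\eps R$.

If $\eps R\ge1$, then $1/\eps\le R$. Otherwise $Z^{1/(1+\rho)}\le2$. As $1/p\le2/(1+\rho)$, taking $a=p$ in~\eqref{eq:holder} gives $G(z')^{1/p}\le2R$. Finally, $C\ge1/2$ implies $R\le2n^{1/(1+\rho)}C$.
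\end{proof}

\section{Analysis: From Planning Oracles to Explicit MDPs}
The surrogate suggests two guarantees, the ratio $n^{1/(1+\rho)}$ and the value $\Gamma_\rho$. This section proves the corresponding lower bounds. Section~\ref{sec:alg} attains both guarantees.

\subsection{Oracle model (The optimal ratio)}
We hide one policy behind a convex set, as in lower bounds for the radii of convex bodies~\cite{brieden}. Our set is a relative entropy ball. The hiding argument is the entropic proof of Chang's inequality~\cite{imr}.

\begin{theorem}\label{thm:oracle}
Fix $\rho>0$ and integers $s\ge1$ and $L\ge8$. There is a one-step MDP with $n=L\lceil sL^\rho\rceil$, and a family of policy classes with planning oracles, such that every class has
\[
C_\infty=L,\qquad \Cov_{\rho,0}\le 2(e^{1+\rho}+2)^{1/\rho}.
\]
For every randomized algorithm making at most $L^s/4$ calls, there is a class in the family on which, with probability at least $1/2$, the output satisfies
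\[
\Psi_{0,\eps}(q)\ge\frac1{4/L+\eps}\qquad\text{for all }\eps\in[0,1].
\]
\end{theorem}
\begin{proof}
The state $i$ is uniform on $[k]$, where $k=\lceil sL^\rho\rceil$, and there are $L$ actions. Let $u$ be uniform on $[L]$, and define
\[
\Pi_0=\Bigl\{\pi:\ \sum_{i=1}^k\KL(\pi_i\|u)\le s\log L\Bigr\}.
\]
For each deterministic policy $\tau\in[L]^k$, let $\Pi_\tau=\Pi_0\cup\{\tau\}$. The oracle for $\Pi_\tau$ returns a fixed maximizer over $\Pi_0$, unless $\tau$ is strictly better. A policy in $\Pi_0$ can be deterministic at any one state. Hence $\mu_x=1/k$ for all $x$, and $C_\infty=L$.

\emph{A good cover exists.} Let $\phi(y)=y\log y-y+1\ge0$. For $y\in[0,L]$,
\[
y^{1+\rho}\le e^{1+\rho}y+\frac{L^\rho}{\log L-1}\,\phi(y).
\]
Indeed, the first term suffices when $\log y\le1+1/\rho$. Beyond that point $y^\rho/(\log y-1)$ is increasing, so the second term suffices. Apply this to $y=L\pi_i(a)$ and average over $(i,a)$. For $\pi\in\Pi_0$ we get
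\[
\sum_xd^\pi_x(nd^\pi_x)^\rho\le e^{1+\rho}+\frac{L^\rho s\log L}{k(\log L-1)}\le e^{1+\rho}+2 .
\]
The equal mixture of $\tau$ and the uniform policy has $q_x\ge1/(2n)$ and $q\ge d^\tau/2$. This gives the bound on $\Cov_{\rho,0}$.

\emph{The policy $\tau$ stays hidden.} Draw $\tau$ uniformly and fix a reward $w$. Let $E$ be the event that the oracle returns $\tau$ because it is strictly better. Suppose that $\Pr(E)\ge L^{-s}$, and let $\bar\pi_i$ be the law of $\tau_i$ given $E$. Subadditivity of entropy gives
\[
\sum_i\KL(\bar\pi_i\|u)\le\log\frac1{\Pr(E)}\le s\log L,
\]
so $\bar\pi\in\Pi_0$. But $\langle w,d^{\bar\pi}\rangle=\E[\langle w,d^\tau\rangle\mid E]$ exceeds the maximum over $\Pi_0$. This contradiction shows that $\Pr(E)<L^{-s}$.

Fix the random bits of the algorithm, and let $q$ be its output when run with the oracle of $\Pi_0$. By a union bound, its run on $\Pi_\tau$ is identical with probability at least $3/4$. Also $\E\,q(\supp d^\tau)=1/L$, so $q(\supp d^\tau)\le4/L$ with probability at least $3/4$. On both events,~\eqref{eq:support} gives the claimed bound. Averaging over the random bits and then fixing $\tau$ completes the proof.
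\end{proof}

A budget of $n^c$ calls is covered by the constant $s=\lceil c(1+\rho)\rceil+1$ once $L$ is large. The approximation ratio at order $\rho$ is then
\[
\Omega\bigl(\min\{n^{1/(1+\rho)},\ 1/\eps\}\bigr).
\]
Taking $s$ to be a small power of $L$ shows that improving the exponent requires $\exp(n^{\Omega(1)})$ calls. By monotonicity in $\rho$, the ratio at $\rho=\eps=0$ is $n^{1-o(1)}$.

\subsection{Explicit model (An exact threshold)}
Theorem~\ref{thm:oracle} leaves room for methods that read the transition table, such as semidefinite relaxations. The next two theorems apply to all such methods. We state them for deterministic algorithms and treat randomization in Appendix~\ref{app:games}.

\begin{theorem}\label{thm:np}
Assume $\mathrm{P}\ne\mathrm{NP}$. Fix $\rho\in[0,\infty)$ and an integer $\Lambda\ge1$.
\begin{enumerate}
\item[(a)] There is a constant $\Gamma$ with the following property. For any $\eps\in[0,1]$, no polynomial-time algorithm returns a cover with
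\[
\Psi_{\rho,\eps}(q)<\frac{\Gamma}{1+\eps\Gamma}
\]
on all MDPs with $H=5$, $\Gamma_\rho=C_\infty=\Gamma$ and $\Cov_{\rho,0}\le\Gamma/\Lambda$.
\item[(b)] No polynomial-time algorithm returns a cover with $\Psi_{1,0}(q)<C_\infty$ on all MDPs with $H=6$, $C_\infty\ge\Lambda$ and $\Cov_{1,0}\le1+1/\Lambda$.
\end{enumerate}
\end{theorem}

Part (a) excludes every ratio below $\Lambda/2$ whenever $\eps\le1/\Gamma$. In part (b), note that $\Cov_{1,0}\ge1$ in every MDP.

\subsection{Explicit model (A polynomial gap)}
We use ETH in the following form~\cite{ipz}: 3SAT cannot be decided in time $2^{o(N)}$, where the \emph{size} $N$ counts variables and clauses.

\begin{theorem}\label{thm:eth}
Assume ETH. Fix $\rho\in[0,\infty)$ and
\[
\gamma<\frac{1}{1+4\max\{\rho,2\}}.
\]
For any choice of $\eps\in[0,1/S]$, no polynomial-time algorithm achieves approximation ratio $S^\gamma$ for $\Psi_{\rho,\eps}$, even on MDPs with $n\le S$ and at most two actions per state.
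\end{theorem}

\noindent\textit{Proof Outline for Theorems~\ref{thm:np} and~\ref{thm:eth}:}

We turn a formula into a game against chance that ends in a position and a label. If the formula is satisfiable, the agent can make the label a function of the position. Otherwise the label is spread out under every strategy. A game of the first kind is much more expensive to cover.

We then place $K$ games side by side. If exactly one comes from a satisfiable formula, any cover that beats the threshold gives that game more than a $1/K$ share of its mass. The game with the least mass can therefore be discarded. Repeating this step decides satisfiability without ever evaluating $\Psi_{\rho,\eps}$.

For Theorem~\ref{thm:np} the games come from Label Cover. For Theorem~\ref{thm:eth} the MDP runs an interactive proof whose transcript is encoded in the time step, so that few states are needed. Full proofs are in Appendices~\ref{app:games}--\ref{app:eth}.

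\section{Optimization Algorithm}\label{sec:alg}

\subsection{Algorithm Design}
Algorithm~\ref{alg} applies the Frank--Wolfe update of~\cite{gmj} to $U_p(q+\eps\mu)$. Their method keeps the gradient bounded through a common lower bound on all occupancies. We instead mix in a fixed cover $q^0\ge\mu/n$, which makes the number of calls independent of the smallest visitation probability.

\begin{algorithm}[h]
\caption{Reachability-weighted cover}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} order $\rho$, smoothing $\eps$, accuracy $\xi\in(0,1/2]$
\State For each pair $x$, plan with reward $\mathbf 1_x$ to get $d^{(x)}$ and $\mu_x$
\State $q^0\gets\frac1n\sum_{x\in\cX}d^{(x)}$, \ $q\gets q^0$, \ $\beta\gets\xi^3/(2pn^2)$
\Loop
\State $z\gets q+\eps\mu$, \ $g\gets(\mu/z)^p$
\State Plan with reward $g$ to get an occupancy $d$
\State $\psi\gets\xi q^0+(1-\xi)d$
\State \textbf{if} $\langle g,\psi-q\rangle\le\xi G(z)$ \textbf{then return} $q$
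\State $q\gets q+\beta(\psi-q)$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\rho\in[0,\infty)$, $\eps\in[0,1]$ and $c=(1+\xi)/(1-\xi)$. After one initial call per pair, Algorithm~\ref{alg} makes at most $1+4pn^2\xi^{-4}\log(2n/\xi)$ planning calls. Its output satisfies
\begin{align*}
\Psi_{\rho,\eps}(q)&\le c\,\Gamma_\rho,\\
\Psi_{\rho,\eps}(q)&\le\min\{4c\,n^{1/(1+\rho)},\ 2/\eps\}\,\Cov_{\rho,\eps}.
\end{align*}
\end{theorem}
\begin{proof}
\emph{Number of calls.} Every iterate lies in $\cD$ and satisfies $\xi\mu/n\le\xi q^0\le q\le\mu$. Hence $z_x/\mu_x\in[\xi/n,2]$ and $|\psi_x-q_x|\le(n/\xi)z_x$.

Along an update, coordinate $x$ stays above $(1-\beta)z_x$, and $(1-\beta)^{-p-1}\le2$. The Hessian of $U_p$ is diagonal with entries $-p\mu_x^pz_x^{-p-1}$. By Taylor's theorem, each update increases $U_p(z)$ by at least
\[
\beta\xi G(z)-p\beta^2\frac{n^2}{\xi^2}G(z)=\kappa G(z),\qquad \kappa:=\frac{\xi^4}{4pn^2}.
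\]
If $p=1$, then $G\equiv C_\infty$ and $U_1(z)$ stays in an interval of length $C_\infty\log(2n/\xi)$. If $p>1$, then $U_p=-G/(p-1)$, so each update multiplies $G$ by at most $e^{-(p-1)\kappa}$. Meanwhile $G/C_\infty$ stays in $[2^{1-p},(n/\xi)^{p-1}]$. In both cases there are at most $\kappa^{-1}\log(2n/\xi)$ updates.

\emph{Value.} At termination, every $d'\in\cD$ satisfies
\begin{equation}\label{eq:stop}
\langle g,d'+\eps\mu\rangle\le\frac{\langle g,\psi+\eps\mu\rangle}{1-\xi}\le c\,G(z).
\end{equation}
Take any $q'\in\cD$ with $z'=q'+\eps\mu>0$. By H\"older's inequality and~\eqref{eq:stop},
\[
G(z)=\sum_xz'_x\,\frac{\mu_x}{z'_x}\,g_x^{1-1/p}\le G(z')^{1/p}\bigl(cG(z)\bigr)^{1-1/p}.
\]
Thus $G(z)\le c^{p-1}G(z')$. With~\eqref{eq:linear} and~\eqref{eq:stop}, this yields
\[
\Psi_{\rho,\eps}(q)\le\bigl(cG(z)\bigr)^{1/p}\le c\,G(z')^{1/p}.
\]
The first claim follows because $G$ is nonincreasing in each coordinate. The second follows from Lemmas~\ref{lem:basic} and~\ref{lem:compare} by taking the infimum over $q'$.
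\end{proof}

In an explicit MDP the algorithm uses polynomially many arithmetic operations and evaluations of powers. For integer $p$ and rational $\eps,\xi$, which includes $L_1$-Coverage, all its numbers are rationals of polynomial length.

\subsection{Core Design Insight}
For $p=1$ the surrogate is a weighted form of the log-barrier used in reward-agnostic exploration~\cite{li,ridel}, and the existence of a cover of value at most $C_\infty$ is known from~\cite{afk}. The surrogate is pessimistic, since it charges every policy as if it visited each pair with the largest possible probability. A tighter method would have to recognize when no single policy attains many of these maxima together. Theorem~\ref{thm:oracle} shows that planning calls do not reveal this, and Theorem~\ref{thm:np} shows that it is hard to extract from the transition table.

\section{Conclusions}
Unless $\mathrm{P}=\mathrm{NP}$, $L_1$-Coverage cannot be optimized within any constant factor in polynomial time, even in a known tabular MDP. Its efficient threshold at $\eps=0$ is exactly $C_\infty$, and its optimal ratio with polynomially many planning calls is $\Theta(\min\{\sqrt n,1/\eps\})$. At a general order $\rho>0$, these become $\Gamma_\rho$ and $\Theta(\min\{n^{1/(1+\rho)},1/\eps\})$. One gradient method attains all of these limits.

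One quantitative gap remains. In the explicit model we determine the exponent of the ratio only up to a constant factor. For $L_1$-Coverage it lies between $1/9$ and $1/2$ under ETH, and our lower bound uses a horizon that is quasi-polynomial in $S$.

\appendix

\subsection{From Games to Policy Covers}\label{app:games}
A \emph{game} is a finite rooted tree. At each internal node, either the agent chooses a child or chance picks one uniformly. Each leaf is marked with a position $v\in V$ and a label $y\in\mathbb{Z}_L$. We require the position to be uniform on $V$ under every strategy. Write $\theta_v(y)$ for the conditional probability of label $y$ given position $v$.

The game is \emph{perfect} if some strategy makes the label a function of the position. For $\sigma\ge1$ and an integer $K\ge2$, it is \emph{$(\sigma,K)$-diffuse} if every deterministic strategy satisfies
\[
\E_v\sum_y\theta_v(y)^{1+\sigma}\le K^{-\sigma}.
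\]

Given $K$ games with position sets $V_1,\dots,V_K$, form the following \emph{composite MDP}. The agent chooses an index $j$ and a shift $b\in\mathbb{Z}_L$, and then plays game $j$. A leaf $(v,y)$ leads to the absorbing state $(j,v,y+b)$, which has one action. The absorbing states with index $j$ form \emph{block} $j$.

Call the composite \emph{critical} if one game is perfect, all others are $(\sigma,K)$-diffuse, and $\mu_x=1/|V_j|$ for every $j$ and every $x$ in block $j$.

\begin{lemma}\label{lem:critical}
Let $\sigma\ge\max\{\rho,1\}$. A critical composite has $\Gamma_\rho=C_\infty=KL$ and $\Cov_{\rho,0}\le2L$. If a cover $q$ gives mass $\alpha$ to the perfect block, then
\[
\Psi_{\rho,\eps}(q)\ge\frac1{\alpha/L+\eps}.
\]
\end{lemma}
\begin{proof}
A uniform shift shows that the uniform law $u_j$ on block $j$ lies in $\cD$. Clearly $C_\infty=KL$. The cover $\frac1K\sum_ju_j$ equals $\mu/(KL)$, so $\Gamma_\rho\le KL$. Equality follows from $\Gamma_\rho\ge C_\infty$.

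Let $j^\star$ be the perfect block, and put $q^\star=\frac12u_{j^\star}+\frac1{2K}\sum_ju_j$. A deterministic policy that enters block $j^\star$ has $d/q^\star\le2L$. One that enters another block has density ratio $2KL\,\theta_v(y)$, whose power mean of order $\sigma$ is at most $2L$ by diffuseness. By convexity and Lemma~\ref{lem:basic}, $\Psi_{\rho,0}(q^\star)\le2L$.

The $L$ shifts of a perfect strategy have disjoint supports inside block $j^\star$. One of these supports has $q$-mass at most $\alpha/L$. Now apply~\eqref{eq:support}.
\end{proof}

The next lemma uses a pruning argument familiar from selective sets~\cite{selman,ogihara}.

\begin{lemma}\label{lem:prune}
Let $\sigma\ge\max\{\rho,1\}$. Suppose that 3CNF formulas of size at most $N$ are mapped to games with labels in $\mathbb{Z}_L$, satisfiable formulas to perfect games and the others to $(\sigma,K)$-diffuse games. Suppose that a routine returns, on every critical composite of these games, a cover with
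\begin{equation}\label{eq:beat}
\Psi_{\rho,\eps}(q)<\frac{KL}{1+\eps KL}.
\end{equation}
Then satisfiability at size $N$ can be decided in at most $NK$ rounds. Each round builds one composite, calls the routine at most once, and does polynomial work on the composite and the returned cover.
\end{lemma}
\begin{proof}
We first show how to discard one of $K$ formulas so that a satisfiable formula remains if there was one. Build their composite and compute $\mu$ by dynamic programming. If $\mu_x<1/|V_j|$ for some $x$ in some block $j$, then game $j$ is not perfect, and we discard formula $j$. Otherwise run the routine and discard the formula whose block has the least mass. If the routine exceeds its time bound or returns no valid cover, discard any formula.

Only the case of exactly one satisfiable formula needs checking. If the routine is called in that case, the composite is critical. By Lemma~\ref{lem:critical} and~\eqref{eq:beat}, the perfect block has mass greater than $1/K$, so it is not discarded.

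Now keep a list of fewer than $K$ assignments to the first $i$ variables of the input, starting with the empty assignment. Extend each by both values of variable $i+1$. While the list has at least $K$ members, apply the step above to $K$ of the restricted formulas. If the input is satisfiable, some member of the list always extends to a satisfying assignment. At the end, check the complete assignments directly.
\end{proof}

\emph{Randomized algorithms.} Our lower bounds on approximation ratios extend to algorithms that succeed with probability $2/3$, under the randomized forms of the two assumptions. Let $\eps\le1/(KL)$, and call a block heavy if its mass exceeds $7/K$. A cover of value below $KL/8$ makes the perfect block heavy, and fewer than $K/7$ blocks are heavy in any cover. Repeat the routine $O(\log(NK))$ times and discard the block that is heavy least often. That block is heavy in less than $1/7$ of the runs. By Hoeffding's inequality, the perfect block is heavy in more than half of them, except with probability $1/(3NK)$.

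\subsection{Proof of Theorem~\ref{thm:np}}\label{app:np}
\subsubsection{Prerequisites}
A Label Cover instance consists of a biregular bipartite graph $(V',V,E)$, alphabets $\Sigma'$ and $\Sigma$, and a map $f_e:\Sigma'\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(v',v)$ if $f_e$ sends the label of $v'$ to the label of $v$.

We use the following result~\cite{almss,raz,feige}. For every $\delta>0$ there are fixed alphabets and a polynomial-time reduction from 3SAT to Label Cover with two properties. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\delta$ fraction of the edges.

\subsubsection{Core of Proof}
\begin{proof}
Take $\sigma=\max\{\rho,1\}$, $K=2\Lambda^2$ and $\delta=K^{-\sigma}$. Identify $\Sigma$ with $\mathbb{Z}_L$. In the game, chance picks $v'\in V'$, the agent picks $a\in\Sigma'$, and chance picks an edge $e=(v',v)$. The leaf is $(v,f_e(a))$. By biregularity, $v$ is uniform.

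A labeling that satisfies every edge makes the game perfect. For an unsatisfiable formula, a deterministic strategy is a labeling of $V'$. Give each $v\in V$ its most likely label. Then
\[
\E_v\sum_y\theta_v(y)^{1+\sigma}\le\E_v\max_y\theta_v(y)\le\delta,
\]
because the middle term is the fraction of satisfied edges. So the game is $(\sigma,K)$-diffuse.

The composite has polynomial size and $H=5$. Put $\Gamma=KL$. By Lemma~\ref{lem:critical}, critical composites satisfy the conditions in (a). An algorithm as in (a) would achieve~\eqref{eq:beat}, and Lemma~\ref{lem:prune} would then put 3SAT in P.

For (b), add an initial step that enters the composite with probability $\lambda=1/(2L\Lambda)$ and otherwise moves to a new absorbing state. This applies the increasing map $t\mapsto1-\lambda+\lambda t$ to both $C_\infty$ and the value $\Psi_{1,0}$ of every cover. A critical composite now has
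\[
\Cov_{1,0}\le1+2L\lambda=1+1/\Lambda,\qquad C_\infty\ge\lambda KL=\Lambda .
\]
A cover of value below the new $C_\infty$ gives a cover of the original composite of value below $KL$. Lemma~\ref{lem:prune} applies again.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eth}}\label{app:eth}
\subsubsection{Prerequisites}
We first encode the internal nodes of a tree in the time step.

\begin{lemma}\label{lem:clock}
Suppose that a composite has a tree with $M$ nodes and depth $\ell$, and has $n'$ absorbing states. In polynomial time one can build an MDP with the same set $\cD$ that has $n'+\ell$ states, at most two actions per state, and horizon $M$.
\end{lemma}
\begin{proof}
Keep the absorbing states and add states $0,\dots,\ell-1$. Start in state $0$. List the non-root nodes in depth-first order, and use one step for each.

Consider the step for a node $u$ of depth $i+1$. All states other than $i$ stay fixed. In state $i$ the process either skips $u$ and remains in $i$, or enters $u$. Entering leads to state $i+1$ if $u$ is internal, and to the absorbing state of $u$ if it is a leaf. If the parent of $u$ belongs to chance, the process enters with probability $1/k$, where $k$ counts $u$ and its later siblings. If the parent belongs to the agent, the agent decides, but must enter when $u$ is the last child.

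After entering an internal node of depth $i$, the process leaves state $i$ by the step of that node's last child. All nodes of depth $i+1$ listed in the meantime are its children. Hence the process simulates the tree, and policies and strategies induce the same terminal laws.
\end{proof}

Let $\F$ be the field of prime order $Q>D+1$. A \emph{patch} is a pair $(W,g)$, where $W$ is an affine plane in $\F^3$ and $g$ is a polynomial on $W$ of total degree at most $D$. Two patches are \emph{consistent} if they agree on the intersection of their planes. Planes are in \emph{general position} if any two meet in a line and no three share a line. The next two lemmas adapt the analysis of the plane test by Raz and Safra~\cite{rs} to a third moment.

\begin{lemma}\label{lem:interp}
Pairwise consistent patches whose planes are in general position are restrictions of one polynomial $f$ on $\F^3$ of degree at most $D$. If there are at least $D+1$ patches, then $f$ is unique.
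\end{lemma}
\begin{proof}
We use induction on the number of patches, for all degree bounds up to $D$, with a negative bound denoting the zero polynomial. Let $\lambda$ be an affine form defining $W_1$, and extend $g_1$ to a polynomial $f_1$ on $\F^3$ of the same degree.

For $i>1$, the polynomial $g_i-f_1|_{W_i}$ vanishes on the line $W_1\cap W_i$. It therefore equals $\lambda g_i'$ with $\deg g_i'\le D-1$. For distinct $i,j>1$, the form $\lambda$ has at most one zero on $W_i\cap W_j$. So $g'_i$ and $g'_j$ agree at $Q-1>D$ points of that line, and hence on all of it. Induction gives a common extension $f'$ of the $g_i'$ of degree at most $D-1$. Take $f=f_1+\lambda f'$.

With $D+1$ patches, the difference of two solutions is divisible by $D+1$ non-proportional affine forms, so it is zero.
\end{proof}

\begin{lemma}\label{lem:plane}
Let $(W,g)$ be a random patch with $W$ uniform. Suppose that $\Pr(g=f|_W)\le\eta$ for every polynomial $f$ on $\F^3$ of degree at most $D$. Let $v$ be uniform on $W$, and let $\theta_v$ be the law of $g(v)$ given $v$. Then, with $t=D+2$,
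\[
\E_v\sum_y\theta_v(y)^3\le\frac{10t^3}{Q}+8\eta^2 .
\]
\end{lemma}
\begin{proof}
Let $\nu$ be the law of the patch, and let $Y_i=(W_i,g_i)$, $i=0,1,2$, be independent samples. Write $\sim$ for consistency and put
\[
\omega=\Pr(Y_0\sim Y_1,\ Y_0\sim Y_2).
\]
A uniform plane contains a given point with probability $1/Q$. It is parallel to or contains a given line with probability at most $1/Q$. It contains a given line with probability at most $1/Q^2$, and it has a given normal direction with probability at most $1/Q^2$.

\emph{Step 1: reduction to $\omega$.} We have $\theta_v(y)=Q\Pr(v\in W,\ g(v)=y)$ for each fixed $v$. So $\E_v\sum_y\theta_v(y)^3$ is the expected number of points of $W_0\cap W_1\cap W_2$ at which all three patches agree.

Given the three normal directions, the expected size of the intersection is $1$. The normals are linearly dependent with probability at most $2/Q$, so that case contributes at most $2/Q$. In the remaining case the intersection is a single point. If $Y_0\not\sim Y_1$, these patches agree at no more than $D$ points of their common line, and $W_2$ contains one of those points with probability at most $D/Q$. The case $Y_0\not\sim Y_2$ is symmetric. Thus
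\begin{equation}\label{eq:third}
\E_v\sum_y\theta_v(y)^3\le\omega+2t/Q .
\end{equation}
If $\omega<8t^3/Q$ we are done, so assume otherwise.

\emph{Step 2: a nearly consistent set.} Two inconsistent patches share a line on which they agree at no more than $D$ points. The plane of a patch consistent with both must miss that line or contain one of those points. This has probability at most $t/Q$.

Let $A$ be the set of patches consistent with $Y_0$, and let $b(A)$ be the $\nu\otimes\nu$ measure of the inconsistent pairs in $A\times A$. Then $\E\,\nu(A)^2=\omega$ and $\E\,b(A)\le t/Q$. Hence some value of $Y_0$ satisfies
\[
\nu(A)^2-\frac{\omega Q}{2t}\,b(A)\ge\frac\omega2 .
\]
For this value, $\nu(A)^2\ge\omega/2\ge4t^3/Q$ and $b(A)/\nu(A)^2\le1/(4t^2)$.

\emph{Step 3: interpolation.} Draw $t$ independent patches from $\nu$ conditioned on $A$. They fail to be pairwise consistent with probability at most $1/8$. Each plane has density at most $1/\nu(A)$ relative to the uniform law. So general position fails with probability at most $t^3/(Q^2\nu(A))\le1/(4Q)$.

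We can therefore fix the first $D+1$ patches so that both properties hold with probability at least $1/2$ over the last patch. By Lemma~\ref{lem:interp}, the fixed patches determine a polynomial $f$, and the last patch is a restriction of $f$ whenever both properties hold. Thus $\eta\ge\nu(A)/2\ge\sqrt{\omega/8}$. Substituting into~\eqref{eq:third} completes the proof.
\end{proof}

\subsubsection{Core of Proof}
\begin{proof}
The game combines the sum-check protocol~\cite{lfkn} with a low-degree encoding of the witness, as in interactive PCPs~\cite{kr}.

\emph{Equations.} Let $N$ be large. Put $m=\lceil(2N)^{1/3}\rceil$ and $D=3m$. Find a prime $Q=\Theta(2^{N^{1/4}})$ by trial division, and let $I=\{1,\dots,m\}\subset\F$.

Given a formula of size at most $N$, introduce two slack variables for each clause. Require that the literals of the clause sum to one plus its two slack variables. After padding, index all variables by $u\in I^3$, and require $z_u^2=z_u$. This gives at most $2m^3$ equations
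\[
\sum_{u\in I^3}\bigl(a_{j,u}z_u^2+a'_{j,u}z_u\bigr)=b_j,\qquad j=1,2,\dots,
\]
which have a solution over $\F$ exactly when the formula is satisfiable. For $r\in\F$, let $A_r$ and $B_r$ be the polynomials on $\F^3$, of degree less than $m$ in each variable, such that
\[
A_r(u)=\sum_jr^ja_{j,u},\quad B_r(u)=\sum_jr^ja'_{j,u}\quad(u\in I^3).
\]

\emph{The game.} Positions lie in $\F^3$ and labels lie in $\F$, so $L=Q$.
\begin{enumerate}
\item Chance picks $r\in\F$. Set $c_0=\sum_jr^jb_j$.
\item For $i=1,2,3$, the agent picks a univariate polynomial $h_i$ of degree at most $3D$ with $\sum_{a\in I}h_i(a)=c_{i-1}$. A constant polynomial is always available. Chance then picks $w_i\in\F$. Set $c_i=h_i(w_i)$.
\item Chance picks a plane $W$ through $w=(w_1,w_2,w_3)$, and the agent picks a patch $(W,g)$. If
\[
A_r(w)g(w)^2+B_r(w)g(w)\ne c_3,
\]
chance replaces $g$ by a uniform constant.
\item Chance picks $v\in W$. The leaf is $(v,g(v))$.
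\end{enumerate}
Under every strategy, $w$ is uniform, and hence so are $W$ and $v$. The tree has constant depth and can be built in time $Q^{O(D^2)}=2^{O(N^{11/12})}$.

For a polynomial $f$ of degree at most $D$, put $F_r=A_rf^2+B_rf$. Define the partial sums
\[
h_i^f(a)=\sum_{u\in I^{3-i}}F_r(w_1,\dots,w_{i-1},a,u),
\]
which have degree at most $3D$.

\emph{Satisfiable formulas.} Let $f$ interpolate a solution, with degree less than $m$ in each variable. The agent plays $h_i=h_i^f$ and $g=f|_W$. These moves are legal and $g$ is never replaced. The label is $f(v)$, so the game is perfect.

\emph{Unsatisfiable formulas.} Fix a strategy and any polynomial $f$ of degree at most $D$. The values of $f$ on $I^3$ violate some equation. Hence $\sum_{u\in I^3}F_r(u)-c_0$ is a nonzero polynomial in $r$, and it vanishes with probability at most $2m^3/Q$.

If $c_{i-1}\ne\sum_{a\in I}h_i^f(a)$, then $h_i\ne h_i^f$. In that case $c_i=h_i^f(w_i)$ with conditional probability at most $3D/Q$. Over the three rounds,
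\[
\Pr\bigl(c_3=F_r(w)\bigr)\le(2m^3+9D)/Q .
\]
The final patch can equal $f|_W$ only if $c_3=F_r(w)$, or if the replacement constant equals $f(w)$. So Lemma~\ref{lem:plane} applies with $\eta=(2m^3+9D+1)/Q$. For an absolute constant $C_0$, it gives
\[
\E_v\sum_y\theta_v(y)^3\le C_0N/Q .
\]
Put $\sigma=\max\{\rho,2\}$ and $K=\lfloor(Q/(C_0N))^{1/\sigma}\rfloor$. Since $\theta^{1+\sigma}\le\theta^3$ on $[0,1]$, the game is $(\sigma,K)$-diffuse.

\emph{Conclusion.} Realize each composite by Lemma~\ref{lem:clock}. Then
\[
S=KQ^4+O(1),\qquad H=2^{O(N^{11/12})},
\]
and $K=S^{1/(1+4\sigma)-o(1)}$. Thus $S^\gamma<K/4$ for large $N$. Also $\eps KL\le1$, because $\eps\le1/S$. By Lemma~\ref{lem:critical}, an algorithm with ratio $S^\gamma$ returns, on every critical composite, a cover with
\[
\Psi_{\rho,\eps}(q)<\frac K4\cdot2L\le\frac{KL}{1+\eps KL}.
\]
If the algorithm runs in polynomial time, Lemma~\ref{lem:prune} decides 3SAT in time $2^{O(N^{11/12})}$. This contradicts ETH.
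\end{proof}

\end{document}
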